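\documentclass[letterpaper,11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\Norm}[2]{\lVert #1\rVert_{#2}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[LRNR coefficient counts over long times]{Coefficient Counts of Low Rank Neural Representations of Periodic Waves over Long Times}
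\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how many coefficients a ReLU low rank neural representation (LRNR) needs to follow a solution of the wave equation on the periodic cube in $d$ dimensions. On a fixed time window, $d+3$ coefficients are known to suffice for smooth data. We ask for error $O(M^{-\alpha})$ at width $M$ up to time $M^\tau$. For every smooth nonconstant solution with constant mean and every $0<\alpha<1$, the least number of coefficients over all depths is $2\sqrt{\min\{\tau,\alpha K\}}$ up to an absolute additive constant, where $K$ is the number of rationally independent frequencies of the solution. Here a sparse matrix in the LRNR may have $O(M^{2-\eta})$ nonzero entries for some $\eta>0$. If only $M$ are allowed, our upper bound grows by a factor $\sqrt2$. The lower bound puts no restriction on the matrices or on the size of the weights. For $d\ge2$, every localized pulse of finite energy has $K=\infty$, so no finite number of coefficients follows it for all times at any algebraic rate. For smooth pulses, restricting to two layers, or to coefficients that are linear in time, raises the count from order $\sqrt\tau$ to order $\tau$.
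\end{abstract}

\section{Introduction}

A pulse in free space eventually leaves every bounded region. On a periodic domain it keeps coming back. In two or more dimensions it never comes back in the same shape, because its Fourier modes oscillate with incommensurate frequencies. A representation of such a wave has to distinguish more and more states as time goes on, even though every state is as smooth as the first. This paper determines the cost of doing so for low rank neural representations (LRNRs).

A LRNR is a family of neural networks whose weights and biases are linear combinations of fixed matrices and vectors \cite{RW}. Cho, Lee, Park, Rim and Welper \cite{CLPRW} measure the dimension of a wave by its \emph{coefficient count}, the least number of terms in these combinations that gives a prescribed approximation rate in the width. For the wave equation with Barron data on a fixed time window, they obtain the count $d+3$ with two layers and coefficients that are linear in time. They leave lower bounds open, and single out networks with more than two layers as the difficult case.

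Their experiments also raise a question that their theory does not address. Trained on periodic acoustics, a LRNR stores the waves that are about to enter the domain in an approximately periodic extension outside of it \cite[Sec.~7]{CLPRW}. The storage needed for this strategy grows with the final time. We ask whether any LRNR can avoid that growth.

\vskip8pt
\textbf{The coefficient count over a growing horizon.}
Let $u$ be a nonconstant periodic solution of the wave equation with constant mean. We write $\sC(\alpha,\tau)$ for the least number of coefficients with which ReLU LRNRs of width $M$ approximate $u(\cdot,t)$ to error $O(M^{-\alpha})$ for all $0\le t\le M^\tau$. The error is measured in $L^1$, $L^2$ or $H^1$. For $\tau=\infty$ this is the count of \cite{CLPRW} for the whole orbit.

Let $K$ be the dimension over $\QQ$ of the span of the frequencies of $u$. For smooth $u$ and $0<\alpha<1$ we prove
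\begin{equation}\label{eq:main}
2\sqrt\beta-1<\sC(\alpha,\tau)<2\sqrt\beta+5,
\qquad \beta:=\min\{\tau,\alpha K\},
\end{equation}
when $\beta$ is finite, and $\sC(\alpha,\tau)=\infty$ otherwise (Thm.~\ref{thm:count}). The definition in \cite{CLPRW} admits sparse matrices without quantifying sparsity. The lower bound in \eqref{eq:main} holds for arbitrary matrices. The upper bound uses matrices with $O(M^{2-\eta})$ nonzero entries for some $\eta>0$, and becomes $\sqrt{8\beta}+6$ if only $M$ nonzero entries are allowed.

In one dimension $K=1$, so the count of a smooth wave is bounded uniformly in the horizon. For $d\ge2$, every \emph{pulse}, by which we mean a nonzero solution whose data are compactly supported inside the periodic cell, has $K=\infty$ (Prop.~\ref{prop:pulse}). The orbit of a pulse of finite energy therefore has infinite coefficient count at every rate $\alpha>0$.

\vskip8pt
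\textbf{Depth and latent dimension.}
Behind \eqref{eq:main} is a trade-off between the depth $L$ and the dimension $m$ of the affine space in which the coefficients move. Up to one, $m$ is the number of hypermodes of \cite[Sec.~5]{CLPRW}, counted without truncation. Under the assumptions of \eqref{eq:main},
\[
\beta\le m(L-1+\alpha)\ \text{ is necessary},
\qquad
\beta<m(L-1-\alpha)\ \text{ is sufficient}
\]
(Thms.~\ref{thm:lower} and \ref{thm:upper}). The count is about $m+L$, and the square root comes from balancing the two terms. The construction of \cite{CLPRW} has $m=1$ and $L=2$. Networks of that form can follow a smooth pulse when $\tau<1-\alpha$, and cannot when $\tau>1$. Tab.~\ref{tab:counts} shows that giving up either depth or nonlinear coefficient dynamics squares the order of the count.

\begin{table}[ht]
\centering
\begin{tabular}{l|ll}
restriction on the LRNR & lower bound & upper bound\\
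\hline\hline
none & $2\sqrt\tau$ & $2\sqrt\tau+5$\\
sparse matrices have at most $M$ nonzero entries & $2\sqrt\tau$ & $\sqrt{8\tau}+6$\\
two layers & $\tau+1$ & $\tau/(1-\alpha)+4$\\
coefficients are polynomials in $t$ of fixed degree & $\tau+1$ & $\tau+5$\\
\hline
\end{tabular}
\caption{Coefficient counts of a smooth pulse with constant mean, for $d\ge2$, $0<\alpha<1$ and $0<\tau<\infty$.}
\label{tab:counts}
\end{table}

The implementation in \cite{CLPRW} uses only rank-1 matrices. All of our lower bounds apply to it. We show that the square-root law also holds for this version, up to a constant factor and an additive term $O(d)$, in one case: the whole orbit of a wave with finitely many frequencies, all independent, in $L^2$ at rates $\alpha\le1/d$ (Thm.~\ref{thm:impl}).

\vskip8pt
\textbf{Other related works.}
The results on the coefficient count that we know in the literature are upper bounds on fixed parameter ranges \cite{RW,CLPRW,DRY}. The latent dimension $m$ appears in \cite{DRY}. Lower bounds for other notions of reduced model are proved in \cite{RVBP,RW2}.

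The closest result outside this line of work is due to Zhang \cite{Zhang}, following \cite{SYZ}. He finds the sharp joint dependence on latent dimension and network size for approximating a H\"older ball by networks with affinely generated parameters. Bailey and Telgarsky \cite{BT} give a related trade-off for networks that map a low-dimensional cube onto a nearly space-filling set. Those targets are whole function classes or distributions. Ours is one prescribed trajectory, whose richness has to be established arithmetically.

Several of our tools are standard. The layer-wise counting of sign patterns and the packing of digits into real parameters go back to Bartlett, Maiorov and Meir \cite{BMM}. Composing triangle waves, and counting oscillations along a line, are due to Telgarsky \cite{Tel}; the folding of a cosine appears in \cite{EPGB}. The arithmetic input is a theorem of Schmidt \cite{Schmidt}.

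\section{Low rank neural representations of periodic waves}

In this section we fix the architecture, the wave problem and the count. Constants may depend on $u$ and on all fixed parameters, but never on $M$ or $t$. We write $\{y\}$ for the fractional part of $y$, and
\[
\Lambda(y):=\operatorname{dist}(y,\ZZ).
\]

\subsection{The LRNR architecture}

Let $\sigma(\cdot)=(\cdot)_+$. A network of depth $L$ maps $\bz^0=\bx\in\RR^d$ to $h(\bx)\in\RR$ by
\[
\bz^\ell=\sigma(\bfW^\ell\bz^{\ell-1}+\bb^\ell)\quad(1\le\ell\le L-1),
\qquad h(\bx)=\bfW^L\bz^{L-1}+\bb^L .
\]
Its width is the largest dimension of a hidden state $\bz^\ell$, $\ell\ge1$.

\begin{defi}[LRNR {\cite[Def.~2.1]{CLPRW}}]
A LRNR of rank $\br=(r_1^1,r_2^1;\dots;r_1^L,r_2^L)$ is a family of networks $h(\cdot\,;\bs)$ with
\[
\bfW^\ell(\bs)=\sum_{i=1}^{r_1^\ell}s^\ell_{1,i}\bfW^\ell_i,
\qquad
\bb^\ell(\bs)=\sum_{i=1}^{r_2^\ell}s^\ell_{2,i}\bb^\ell_i .
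\]
The vectors $\bb^\ell_i$ and the matrices $\bfW^\ell_i$ are fixed, and each $\bfW_i^\ell$ is rank-1 or sparse. The vector $\bs$ has $n=\Norm{\br}{1}$ entries, called coefficients.
\end{defi}

For LRNRs of width at most $M$ we consider three versions of this definition.
\begin{itemize}
\item In the \emph{wide version}, a sparse matrix has $O(M^{2-\eta})$ nonzero entries, for some $\eta>0$ independent of $M$.
\item In the \emph{strict version}, it has at most $M$ nonzero entries.
\item In the \emph{implementation version}, only rank-1 matrices are allowed.
\end{itemize}

\subsection{Periodic waves and their frequencies}

Let $\Omega=(0,1)^d$. Throughout, $u$ is a nonconstant real solution of
\begin{equation}\label{eq:wave}
\partial_{tt}u-\Delta u=0,\qquad u(\cdot,0)=u_0,\qquad \partial_tu(\cdot,0)=v_0
\end{equation}
on the torus $\RR^d/\ZZ^d$, with $u_0\in H^1$, $v_0\in L^2$ and $\int_\Omega v_0=0$. The last condition keeps the mean $\bar u$ constant. It holds automatically for the pressure in periodic acoustics. We call $u$ smooth if $u_0$ and $v_0$ are $C^\infty$ on the torus.

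The solution has the planar wave expansion
\begin{equation}\label{eq:fourier}
u(\bx,t)=\bar u+\sum_{\bk\in\ZZ^d\setminus\{0\}}c_\bk\cos2\pi(\bk\cdot\bx+|\bk|t+\varphi_\bk),
\end{equation}
where $c_\bk\ge0$ and $\varphi_\bk\in[0,1)$ are given by $c_\bk e^{2\pi i\varphi_\bk}=\hat u_0(\bk)+\hat v_0(\bk)/(2\pi i|\bk|)$.

The \emph{frequencies} of $u$ are the numbers $|\bk|$ with $c_\bk\ne0$. Each is an integer multiple of $\sqrt q$ for a unique squarefree integer $q\ge1$. Let $K\in\{1,2,\dots,\infty\}$ be the number of values of $q$ that occur. Square roots of distinct squarefree integers are linearly independent over $\QQ$ \cite{Bes}, so $K$ is also the dimension of the rational span of the frequencies.

\begin{prop}[Pulses]\label{prop:pulse}
If $d\ge2$ and $u_0,v_0$ are supported in a compact subset of $\Omega$, then $K=\infty$.
\end{prop}

The proof is in Appendix~\ref{sec:pulse}.

\subsection{The LRNR coefficient count with a horizon}

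Unless stated otherwise, $\Norm{\cdot}{}$ is any one of the norms of $L^1(\Omega)$, $L^2(\Omega)$ and $H^1(\Omega)$.

\begin{defi}[Coefficient count with horizon $\tau$]
Let $\alpha>0$ and $0<\tau\le\infty$. LRNRs $h_M$ of width at most $M$ \emph{follow} $u$ if there are coefficient curves $\bs_M(t)$ such that, for all large $M$,
\[
\sup_{0\le t\le M^\tau}\Norm{u(\cdot,t)-h_M(\cdot\,;\bs_M(t))}{}\lesssim M^{-\alpha}.
\]
The count $\sC(\alpha,\tau)$ is the least $\Norm{\br}{1}$, over rank vectors $\br$ of any depth, such that LRNRs of rank $\br$ in the wide version follow $u$. It is $\infty$ if there is no such $\br$. The counts $\sC_{\rm strict}$ and $\sC_{\rm impl}$ are defined in the same way for the other two versions.
\end{defi}

Thus $\sC\le\sC_{\rm strict}\le\sC_{\rm impl}$. For $\tau=\infty$ we recover \cite[Def.~3.1]{CLPRW} for the family $\{u(\cdot,t)\mid t\ge0\}$. As in the introduction, we put $\beta:=\min\{\tau,\alpha K\}$.

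\section{Lower bounds for networks of any depth}

In this section we bound the horizon of any network whose parameters depend polynomially on a few latent variables.

\subsection{Motivation}

The phases of $K$ independent frequencies move along a line in a $K$-dimensional torus. At resolution $M^{-\alpha}$ this torus has $M^{\alpha K}$ cells. An algebraic direction keeps the line from returning early, so by time $M^\tau$ it has visited at least about $M^\beta$ of them. On the other hand, each hidden layer cuts an $m$-dimensional latent space into about $M^m$ further pieces, and each final piece accounts for about $M^{\alpha m}$ distinguishable outputs.

The comparison requires some care. The network is accurate only in $L^1$, its weights are unbounded, and every point at which we evaluate it adds to the number of pieces. We use the regularity of $u$ to keep the number of points small.

\subsection{Separated snapshots}

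We use Schmidt's theorem \cite{Schmidt} in the following form. If $\theta_1,\dots,\theta_r$ are real algebraic numbers and $1,\theta_1,\dots,\theta_r$ are linearly independent over $\QQ$, then for every $e>1/r$ there is $c>0$ with
\begin{equation}\label{eq:schmidt}
\max_j\Lambda(i\theta_j)\ge c\,|i|^{-e}\qquad\text{for all } i\in\ZZ\setminus\{0\}.
\end{equation}

\begin{lem}[Separated snapshots]\label{lem:sep}
Let $1\le\kappa\le K$ be an integer, $\gamma>0$ and $0<\nu<\min\{\tau,\gamma\kappa\}$. There are trigonometric polynomials $\psi_1,\dots,\psi_\kappa$ with $|\psi_j|\le1$, and $c>0$, with the following property. For all large $M$ there is a set $\cT\subset[0,M^\tau]$ of at least $cM^\nu$ times such that the functions $\lambda_j(t):=\int_\Omega u(\cdot,t)\psi_j$ satisfy
\[
\max_j|\lambda_j(t)-\lambda_j(t')|\ge cM^{-\gamma}
\qquad\text{for distinct } t,t'\in\cT .
\]
\end{lem}

\begin{proof}
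Choose rationally independent frequencies $\omega_j=|\bk_j|\ge1$ with $c_{\bk_j}\neq0$, $1\le j\le\kappa$. The Fourier coefficient of $u(\cdot,t)$ at $\bk_j$ is a nontrivial combination of $e^{\pm2\pi i\omega_jt}$. So one of the choices $\psi_j=\cos(2\pi\bk_j\cdot\bx)$ and $\psi_j=\sin(2\pi\bk_j\cdot\bx)$ gives
\[
\lambda_j(t)=\rho_j\cos2\pi(\omega_jt+\vartheta_j),\qquad\rho_j>0 .
\]

We first separate the phases. Put $\delta=M^{-\gamma}$ and $\mu=(\nu-\gamma)_+$, and consider the times
\[
t_{i,a}=(i+a\delta)/\omega_1,\qquad i,a\in\ZZ,\quad 0\le i<M^\mu,\quad 0\le a\le1/(2\delta).
\]
There are at least $M^\nu/2$ of them. Take two distinct ones, $t=t_{i,a}$ and $t'=t_{i',a'}$. If $a\ne a'$, then $\Lambda(\omega_1(t-t'))\ge\delta$. If $a=a'$, then $i\neq i'$ and so $0<\mu<\gamma(\kappa-1)$. In this case \eqref{eq:schmidt}, applied to $\omega_2/\omega_1,\dots,\omega_\kappa/\omega_1$ with $e=\gamma/\mu$, gives
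\[
\max_j\Lambda(\omega_j(t-t'))\gtrsim|i-i'|^{-\gamma/\mu}\ge\delta .
\]
In both cases
\begin{equation}\label{eq:phases}
\max_j\Lambda(\omega_j(t-t'))\gtrsim\delta,
\end{equation}
and this is unaffected by a common shift of the times.

Next we avoid the turning points of the cosines. Call $t$ bad if $\Lambda(2(\omega_jt+\vartheta_j))<1/(8\kappa)$ for some $j$. For fixed $t$ and $j$, the shifts $t_*\in[0,1]$ for which this inequality holds at $t+t_*$ have measure at most
\[
\frac{\lceil2\omega_j\rceil}{2\omega_j}\cdot\frac1{4\kappa}\le\frac1{2\kappa}.
\]
Hence for some $t_*$ at least half of the times $t_{i,a}+t_*$ are not bad. At these times each phase $\omega_jt+\vartheta_j$ lies, modulo one, in one of two fixed arcs on which the derivative of $\cos2\pi(\cdot)$ is bounded away from zero. Keep a fraction $2^{-\kappa}$ of the times for which the arcs are the same, and call this set $\cT$.

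On $\cT$ we have $|\lambda_j(t)-\lambda_j(t')|\gtrsim\Lambda(\omega_j(t-t'))$, so \eqref{eq:phases} gives the separation. All times in $\cT$ are at most $M^\mu+2$, which is less than $M^\tau$ for large $M$.
\end{proof}

\subsection{Outputs of a polynomial family}

A \emph{polynomial family} of type $(m,L,D)$ is a family $h(\cdot\,;\xi)$, $\xi\in\RR^m$, of networks of depth $L$ whose weights and biases are polynomials in $\xi$ of degree at most $D$. A LRNR whose coefficients are restricted to an $m$-dimensional affine space is of type $(m,L,1)$, whatever its rank and its matrices.

We use Warren's bound \cite{Warren}, in the form that counts zero signs \cite{GJ}: as $\xi$ ranges over $\RR^m$, any $S\ge1$ polynomials of degree at most $D'$ take at most $C(m,D')S^m$ sign vectors in $\{-1,0,1\}^S$.

\begin{lem}[Number of outputs]\label{lem:count}
Let $h$ be a polynomial family of type $(m,L,D)$ and width at most $M$. Let $\bx_1,\dots,\bx_N\in\Omega$, and let $P(\xi)\in\RR^\kappa$ be the image of $(h(\bx_i;\xi))_{i\le N}$ under a fixed linear map. For $0<\varepsilon\le1$, the set $P(\RR^m)\cap[-R,R]^\kappa$ meets at most
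\[
C\,(NM)^{m(L-1)}\varepsilon^{-m}
\]
of the half-open cubes of the grid $\varepsilon\ZZ^\kappa$, where $C$ depends only on $m,L,D,\kappa,R$.
\end{lem}

\begin{proof}
We partition $\RR^m$ layer by layer, as in \cite{BMM}. Suppose that on each current part the activation signs of layers $1,\dots,\ell-1$ at all the points $\bx_i$ are constant. On such a part, the at most $NM$ preactivations of layer $\ell$ at these points agree with polynomials of degree at most $\ell D$. Their signs split the part into at most $C(NM)^m$ sets.

After the $L-1$ hidden layers there are at most $C(NM)^{m(L-1)}$ parts. On each, $P$ agrees with a polynomial map of degree at most $LD$. If $P(\xi)\in[-R,R]^\kappa$, the cube containing it is determined by the signs of the $O(1/\varepsilon)$ polynomials $P_j-i\varepsilon$ with $|i|\le R/\varepsilon+1$. So each part contributes at most $C\varepsilon^{-m}$ cubes.
\end{proof}

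\subsection{Depth and latent dimension}

We now combine the two lemmas.

\begin{thm}[Necessary depth and latent dimension]\label{thm:lower}
Let $\alpha>0$ and $0<\tau\le\infty$, and fix integers $m,L,D,A\ge1$. Suppose that for every large $M$ there are at most $A$ polynomial families of type $(m,L,D)$ and width at most $M$ such that each $u(\cdot,t)$, $0\le t\le M^\tau$, is within $L^1(\Omega)$-distance $AM^{-\alpha}$ of a member $h_t$ of one of them.
\begin{enumerate}[label=(\alph*)]
\item If $u$ is smooth, then $\beta\le m(L-1+\alpha)$.
\item If $K=\infty$, then $\tau\le m(L-1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $p\ge1$ be such that $(u_0,v_0)\in H^p\times H^{p-1}$. By \eqref{eq:fourier}, $\Norm{u(\cdot,t)}{H^p}$ is bounded uniformly in $t$. Fix $0<\gamma<\alpha$, take $\kappa,\nu,\psi_j,c,\cT$ as in Lemma~\ref{lem:sep}, and put $\varepsilon=cM^{-\gamma}/2$.

We approximate the integrals $\lambda_j(t)$ on a randomly shifted grid. Let $G=\lceil M^{2\gamma/p}\rceil$ and $N=G^d$. For $\bz$ uniformly distributed in $(0,1/G)^d$, set
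\[
I_\bz f=\frac1N\sum_{\mathbf g\in\{0,\dots,G-1\}^d}f(\bz+\mathbf g/G).
\]
Then $\EE|I_\bz f|\le\Norm{f}{L^1(\Omega)}$. For periodic $f\in H^p$, the function $\bz\mapsto I_\bz f$ has the Fourier series $\sum_{\bk\in G\ZZ^d}\hat f(\bk)e^{2\pi i\bk\cdot\bz}$, and therefore
\[
\EE\Big|I_\bz f-\int_\Omega f\Big|^2=\sum_{\bk\in G\ZZ^d\setminus\{0\}}|\hat f(\bk)|^2\lesssim G^{-2p}\Norm{f}{H^p}^2 .
\]
Apply the first estimate to $(h_t-u(\cdot,t))\psi_j$ and the second to $u(\cdot,t)\psi_j$. Uniformly in $t\in\cT$,
\[
\EE\max_j|I_\bz(h_t\psi_j)-\lambda_j(t)|\lesssim M^{-\alpha}+M^{-2\gamma}=o(\varepsilon).
\]
By Markov's inequality and averaging over $\cT$, for large $M$ there is one shift $\bz$ for which this maximum is at most $\varepsilon/2$ at half or more of the times in $\cT$.

For these times the vectors $(I_\bz(h_t\psi_j))_{j\le\kappa}$ are uniformly bounded, and any two differ by at least $\varepsilon$ in some entry. They lie in distinct half-open cubes of the grid $\varepsilon\ZZ^\kappa$. Lemma~\ref{lem:count}, applied to each of the families, gives
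\[
M^\nu\lesssim(NM)^{m(L-1)}M^{\gamma m}.
\]
Let $M\to\infty$, and then let $\nu$ increase to $\min\{\tau,\gamma\kappa\}$. We obtain
\begin{equation}\label{eq:master}
\min\{\tau,\gamma\kappa\}\le m(L-1)\Big(1+\frac{2\gamma d}p\Big)+\gamma m .
\end{equation}
For smooth $u$, let $p\to\infty$, $\gamma\to\alpha$ and $\kappa\to K$ in \eqref{eq:master}. This proves (a). If $K=\infty$, take $p=1$, let $\kappa\to\infty$, and then let $\gamma\to0$. This proves (b).
\end{proof}

\section{Constructions with matching depth}

In this section we show that Thm.~\ref{thm:lower}(a) is sharp to within $2\alpha$ in the depth.

\subsection{Motivation}

In \eqref{eq:fourier}, time enters only through the phases $|\bk|t$ modulo one. If $t$ is supplied as a single bias coefficient, the network must resolve about $M^\tau$ periods of each cosine. Suppose instead that we supply the $m$ digits of $t$ in base $B\approx M^{\tau/m}$. The multipliers $|\bk|B^j$ can be reduced modulo one in advance and stored in the fixed bias vectors. Only about $B$ periods remain, and each hidden layer can fold away a factor of almost $M$.

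\subsection{Folding the phases}

Since $\Lambda(y)\in\pm y+\ZZ$, every even $1$-periodic function $g$ satisfies
\begin{equation}\label{eq:fold}
g(b\Lambda(y))=g(by)\qquad\text{for all integers } b .
\end{equation}
This applies in particular to $g=\Lambda$.

\begin{thm}[Sufficient depth and latent dimension]\label{thm:upper}
Let $u$ be smooth and $0<\alpha<1$. Suppose $m\ge1$ and $L\ge2$ satisfy $\beta<m(L-1-\alpha)$. Then $u$ is followed, even in $W^{1,\infty}(\Omega)$, by LRNRs in which only $m$ coefficients vary in time, and which have
\begin{enumerate}[label=(\alph*)]
\item depth $L$ and rank $(1,m+1;1,0;\dots;1,0)$ in the wide version,
\item depth $2L-2$ and rank $(1,m+1;1,0;\dots;1,0)$ in the strict version,
\item rank $(d,m+1;1,0)$ in the implementation version, if $L=2$.
\end{enumerate}
If $m=1$ and $\beta=\tau$, the varying coefficient is $t$ itself.
\end{thm}

\begin{proof}
Fix $\eta>0$ so small that $\alpha+2\eta<1$ and
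\begin{equation}\label{eq:eta}
\beta/m+\eta<L-1-\alpha-2\eta(L-1).
\end{equation}
Let $Q=\lceil M^\alpha\rceil$. We keep the modes with $c_\bk\neq0$ and $|\bk|\le M^{\eta/(2d)}$. For large $M$ there are at most $M^\eta$ of them. Since $c_\bk$ decays faster than any power of $|\bk|$, the other modes sum to $O(M^{-1})$ in $W^{1,\infty}$, uniformly in $t$.

\emph{Encoding the phases.} We construct linear forms $\theta_\bk$ on $\RR^m$ and a curve $\xi(t)\in\RR^m$ such that, for $0\le t\le M^\tau$,
\begin{equation}\label{eq:code}
\Lambda\big(\theta_\bk(\xi(t))-|\bk|t\big)\le|\bk|/Q,
\qquad
|\theta_\bk(\xi(t))|\lesssim|\bk|M^{\beta/m}.
\end{equation}

If $\beta=\tau$, let $B=\lfloor M^{\tau/m}\rfloor+1$. Write $t=\sum_{j=1}^m\xi_jB^{j-1}$ with all $\xi_j\in[0,B)$ and $\xi_2,\dots,\xi_m$ integers. The form
\[
\theta_\bk(\xi)=|\bk|\xi_1+\sum_{j=2}^m\{|\bk|B^{j-1}\}\,\xi_j
\]
equals $|\bk|t$ modulo one, and \eqref{eq:code} holds.

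Otherwise $\beta=\alpha K$ with $K$ finite. Label the $K$ squarefree integers that occur as $q_{j,i}$, with $1\le j\le m$ and $1\le i\le H:=\lceil K/m\rceil$, leaving some labels unused. Set
\[
\xi_j=\sum_i\big\lfloor Q\{\sqrt{q_{j,i}}\,t\}\big\rfloor\,Q^{-i}\in[0,1).
\]
The fractional parts of $Q^{i-1}\xi_j$ and $\sqrt{q_{j,i}}\,t$ have the same first digit in base $Q$, so they differ by at most $1/Q$. For $|\bk|=a\sqrt{q_{j,i}}$ with $a$ an integer, take $\theta_\bk(\xi)=aQ^{i-1}\xi_j$. Since $a\le|\bk|$ and $H-1<K/m$, \eqref{eq:code} holds again.

\emph{The approximation.} Let $g$ be the piecewise linear interpolant of $\cos2\pi(\cdot)$ at the points of $(2Q)^{-1}\ZZ$. It is even and $1$-periodic, with error $O(1/Q)$ in $W^{1,\infty}(\RR)$. Summing over the retained modes, define
\[
h(\bx;\xi)=\bar u+\sum_\bk c_\bk\,g(y_\bk),
\qquad y_\bk=\bk\cdot\bx+\varphi_\bk+\theta_\bk(\xi).
\]
By \eqref{eq:code},
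\[
\Norm{u(\cdot,t)-h(\cdot\,;\xi(t))}{W^{1,\infty}(\Omega)}\lesssim M^{-1}+Q^{-1}\sum_\bk c_\bk|\bk|^2\lesssim M^{-\alpha}.
\]

\emph{The network.} Let $b=\lfloor M^{1-2\eta}\rfloor$, $b_*=\lfloor M^{1-\alpha-2\eta}\rfloor$ and $Y=b^{L-2}b_*$. By \eqref{eq:eta} and \eqref{eq:code}, we have $|y_\bk|\le Y$ for $\bx\in\Omega$, $\xi=\xi(t)$ and large $M$. Put
\[
y_{\bk,0}=y_\bk/Y,\qquad y_{\bk,\ell}=\Lambda(b\,y_{\bk,\ell-1})\quad(1\le\ell\le L-2).
\]
All of these lie in $[-1,1]$, and \eqref{eq:fold} gives $g(b_*y_{\bk,L-2})=g(y_\bk)$.

On $[-1,1]$ the functions $\Lambda(b\,\cdot)$ and $g(b_*\,\cdot)$ have $4b$ and $4b_*Q$ linear pieces. Each is therefore a linear combination of the constant $1$ and of $O(M^{1-2\eta})$ functions $\sigma(\cdot-\zeta)$ with fixed knots $\zeta$. For each retained mode, hidden layer $\ell$ contains the neurons $\sigma(y_{\bk,\ell-1}-\zeta)$. We use the knots of $\Lambda(b\,\cdot)$ if $\ell\le L-2$, and those of $g(b_*\,\cdot)$ if $\ell=L-1$. Every hidden layer also contains one neuron equal to $1$.

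Each preactivation after the first layer, and the output, is then a fixed linear combination of the neurons in the preceding layer. These layers need one matrix each and no bias. The first layer needs one matrix, one constant bias vector, and $m$ bias vectors with coefficients $\xi_1,\dots,\xi_m$. The width is $O(M^{1-\eta})$, so every matrix has $O(M^{2-2\eta})$ nonzero entries. This proves (a).

For (b), insert a new layer after hidden layer $\ell$ for each $1\le\ell\le L-2$. It holds the constant neuron and the values $y_{\bk,\ell}=\sigma(y_{\bk,\ell})$. Each nonconstant neuron of layer $\ell$ now feeds one neuron, and each neuron of the old layer $\ell+1$ has at most two inputs. Every matrix has $O(M^{1-\eta})$ nonzero entries, which is at most $M$ for large $M$.

For (c), the first weight matrix has $d$ columns and so is a sum of $d$ rank-1 matrices. The second is a single row.
\end{proof}

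\begin{rem}[Smooth coefficient curves]
For finite $\tau$, the jumps of the digits $\xi_j(t)$ can be removed by doubling $m$ and adding one coefficient. Use the first encoding, with $B$ increased by one. On $[i-\frac23,i+\frac23]$ take the digits of the integer $i$ and add $t-i$ to $\xi_1$. Run two copies of the network, one for even $i$ and one for odd $i$, and combine them with a smooth partition of unity in two output coefficients. The digits of a copy can be changed smoothly while its output coefficient vanishes. So $O(1+\sqrt\tau)$ coefficients suffice even with $C^\infty$ curves $\bs_M(t)$.
\end{rem}

\section{Results on LRNR coefficient counts}

\subsection{The count over all depths}

A deep LRNR spends at least one coefficient on each layer. By the homogeneity of the ReLU, one coefficient per hidden layer carries no information. This turns the product $m(L-1)$ into a square.

\begin{thm}[Coefficient count of a periodic wave]\label{thm:count}
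Let $u$ be a nonconstant solution of \eqref{eq:wave} with constant mean, and let $0<\tau\le\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $K=\infty$, then $\sC(\alpha,\tau)\ge2\sqrt\tau$ for every $\alpha>0$. In particular $\sC(\alpha,\infty)=\infty$.
\end{enumerate}
Suppose from now on that $u$ is smooth, $0<\alpha<1$ and $\beta<\infty$.
\begin{enumerate}[label=(\alph*),start=2]
\item The counts satisfy
\[
2\sqrt\beta-1<\sC(\alpha,\tau)<2\sqrt\beta+5,
\qquad
\sC_{\rm strict}(\alpha,\tau)<\sqrt{8\beta}+6 .
\]
\item Among LRNRs with two layers, in the wide or strict version, the least count $n$ satisfies
\[
\frac\beta{1+\alpha}+1\le n\le\frac\beta{1-\alpha}+4 .
\]
If $K=\infty$, then also $n\ge\tau+1$.
\item Let $K=\infty$ and fix $D\ge1$. Among LRNRs of any depth in the wide version whose coefficients are polynomials in $t$ of degree at most $D$, the least count $n$ satisfies $\tau+1\le n<\tau+5$.
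\end{enumerate}
All of the lower bounds hold for arbitrary matrices $\bfW^\ell_i$.
\end{thm}

\begin{proof}
Suppose that LRNRs of depth $L$ with $n$ coefficients follow $u$. Then they do so in $L^1(\Omega)$. Every $r_1^\ell$ is at least one, since otherwise the output would not depend on $\bx$, whereas $u(\cdot,t)$ is nonconstant for some $t\le1$. In particular $L\le n$.

Multiplying all coefficients of a hidden layer $\ell$ by $\lambda>0$, and dividing the weight coefficients of layer $\ell+1$ by $\lambda$, does not change the output. Doing this for $\ell=1,\dots,L-1$ in turn, we can arrange that each hidden layer has a coefficient in $\{-1,0,1\}$. So every member of the LRNR is realized in one of at most $(3n)^{L-1}$ polynomial families of type $(m,L,1)$, where
\[
m=n-(L-1).
\]
If $K=\infty$, Thm.~\ref{thm:lower}(b) gives $\tau\le m(L-1)\le n^2/4$. This proves (a).

If $u$ is smooth, Thm.~\ref{thm:lower}(a) gives
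\[
\beta\le m(L-1+\alpha)\le(n+\alpha)^2/4,
\]
which is the lower bound in (b). For $L=2$ we have $m=n-1$, and the two parts of Thm.~\ref{thm:lower} give the lower bounds in (c). In the setting of (d), the networks $h_M(\cdot\,;\bs_M(t))$ form a family of type $(1,L,D)$ with parameter $t$. Hence $\tau\le L-1\le n-1$.

We turn to the upper bounds. Given $m\ge1$, the hypothesis of Thm.~\ref{thm:upper} holds with
\[
L-1=\lfloor\beta/m+\alpha\rfloor+1<\beta/m+2 .
\]
In the wide version the count is
\[
m+L+1<m+\beta/m+4 .
\]
Taking $m=\lceil\sqrt\beta\,\rceil$ gives the first upper bound in (b), and taking $m=1$ gives the one in (d). In the strict version the count is
\[
m+1+2(L-1)<m+2\beta/m+5,
\]
and we take $m=\lceil\sqrt{2\beta}\,\rceil$. For (c), take $L=2$ and $m=\lfloor\beta/(1-\alpha)\rfloor+1$, for which the count is $m+3$.
\end{proof}

\subsection{Implementation version}

Sparse matrices let us fold all modes in parallel. A layer with one rank-1 matrix passes on only one number per point, so that construction is not available in the implementation version. For finitely many frequencies there is a substitute. The whole sum over modes can be made to appear as a single digit of one number. This is the classical Kronecker substitution for multiplying polynomials.

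\begin{thm}[Rank-1 matrices]\label{thm:impl}
Let $d\ge2$ and $0<\alpha\le1/d$. Suppose $u$ has exactly $K<\infty$ frequencies, and that they are linearly independent over $\QQ$. Then, in the norm of $L^2(\Omega)$,
\[
2\sqrt{\alpha K}-1<\sC_{\rm impl}(\alpha,\infty)\le4\sqrt{\alpha(2K+1)}+d+6,
\]
whereas two layers require more than $\alpha K/(1+\alpha)$ coefficients.
\end{thm}

Such solutions exist for every $K$: take modes for which the $|\bk|^2$ are distinct primes congruent to $1$ modulo $4$.

\begin{proof}
The solution is smooth, so the lower bounds follow from Thm.~\ref{thm:count}. Since $\tau=\infty$, it suffices for the upper bound to reach error $O(M^{-\alpha})$ with width $O(M)$.

Let $J=2K+1$, $m=\lceil2\sqrt{\alpha J}\,\rceil$ and $H=\lceil J/m\rceil$. Group \eqref{eq:fourier} by frequency, pad with zero terms, and multiply $u$ by a constant. We may then write
\[
u(\bx,t)=\sum_{j=1}^m\sum_{i=0}^{H-1}a_{ji}(t)\phi_{ji}(\bx),
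\]
with $|a_{ji}|\le1$, $|\phi_{ji}|\le1$ and $\phi_{ji}$ Lipschitz. Put $Q=\lceil M^\alpha\rceil$ and $R=8mHQ^2$.

\emph{Locating the point.} Let $S:[0,1]\to[0,Q-1]$ be a continuous staircase that equals $i$ on $[i/Q,(i+1)/Q-Q^{-3}]$ for $0\le i<Q$ and is linear on the remaining intervals. Set
\[
\iota(\bx)=\sum_{e=1}^dQ^{e-1}S(x_e).
\]
Outside a set $E$ of measure at most $dQ^{-2}$, this is the integer label of the cube of side $1/Q$ containing $\bx$. Let $\bx_\iota$ be the center of the cube with label $\iota$. Define
\[
\xi_j(t)=\sum_i\lfloor Qa_{ji}(t)\rfloor R^i,
\qquad
w_j(\iota)=\sum_i\lfloor Q\phi_{ji}(\bx_\iota)\rfloor R^{-i},
\]
and extend $w_j$ to $[0,Q^d-1]$ by linear interpolation.

\emph{Reading one digit.} Let
\[
y=\frac14+\frac1R\sum_{j=1}^m\xi_j(t)\,w_j(\iota(\bx)),
\qquad
h=\frac R{Q^2}\Big(\Lambda(y)-\frac14\Big).
\]
For $\bx\notin E$, expanding the products gives $y=\frac14+\sum_{|e|<H}\Gamma_eR^{e-1}$, with integers $|\Gamma_e|\le mHQ^2=R/8$ and
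\[
\Gamma_0=\sum_{j,i}\lfloor Qa_{ji}(t)\rfloor\lfloor Q\phi_{ji}(\bx_\iota)\rfloor=Q^2u(\bx,t)+O(Q).
\]
The terms with $e\ge1$ are integers, and those with $e\le-1$ sum to at most $1/(4R)$ in absolute value. So $\{y\}\in(0,\frac12)$, and
\[
\Lambda(y)=\frac14+\frac{\Gamma_0}R+O(1/R).
\]
Thus $h=u+O(1/Q)$ outside $E$. Everywhere $|h|\le2mH$, so the $L^2$ error is $O(1/Q)$, uniformly in $t$.

\emph{The network.} We have $|\xi_j|\le2QR^{H-1}$ and $|w_j|\le2Q$. Hence, on all of $\Omega$,
\[
|y|\le R^{H-1}\lesssim M^{2\alpha J/m}.
\]
Let $F=\lfloor2\alpha J/m\rfloor+1$. For large $M$, the number $y_0=y/M^F$ lies in $[-1,1]$. By \eqref{eq:fold}, the recursion $y_\ell=\Lambda(My_{\ell-1})$ gives $y_F=\Lambda(y)$.

A continuous piecewise linear function of a bounded scalar $v$ is a linear combination of neurons $\sigma(v-\zeta)$. Two knots to the left of the range of $v$ supply its affine part. We use this in every hidden layer, each time with one fixed bias vector.
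\begin{itemize}
\item Layer 1 has neurons $\sigma(x_e-\zeta)$, and $\iota$ is a linear functional of them. It costs $d+1$ coefficients.
\item Layer 2 has $O(Q^d)=O(M)$ neurons $\sigma(\iota-\zeta)$, and each $w_j$ is a linear functional of them. It costs two coefficients.
\item Layer 3 has neurons $\sigma(y_0-\zeta)$. Its weight matrix is a combination of $m$ rank-1 matrices with coefficients $\xi_j(t)$, so it costs $m+1$ coefficients.
\item The next $F-1$ layers have neurons $\sigma(y_\ell-\zeta)$, $1\le\ell<F$, and cost two coefficients each.
\item The output $h$ is a linear functional of the last hidden layer, and costs one coefficient.
\end{itemize}
The width is $O(M)$, and the count is
\[
d+m+2F+3\le d+m+\frac{4\alpha J}m+5\le4\sqrt{\alpha J}+d+6 .\qedhere
\]
\end{proof}

\section{Conclusion}

For smooth periodic waves and rates $0<\alpha<1$, we determined the coefficient count in the wide version up to an additive constant, and its leading term in the strict version up to a factor $\sqrt2$. For pulses in two or more dimensions, the bounded count that holds on a fixed time window cannot be made uniform in time by any choice of depth, matrices or weights. Depth and nonlinear coefficient dynamics together reduce its growth from $\tau$ to $\sqrt\tau$, and neither does so alone.

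The constructions concern representation only. They store many digits in each coefficient, and we do not claim that training finds them. Two gaps remain. One is the leading constant in the strict version. The other is the implementation version for $K=\infty$, where for smooth waves our bounds are $2\sqrt\tau$ from below and, by Thm.~\ref{thm:upper}(c), $\tau/(1-\alpha)+d+3$ from above.

\appendix

\section{Pulses have infinitely many independent frequencies}\label{sec:pulse}

\begin{proof}[Proof of Prop.~\ref{prop:pulse}]
Suppose $K<\infty$. Fix $\bk'\in\ZZ^{d-1}\setminus\{0\}$. For a squarefree $q$, let
\[
E_q=\big\{j\in\ZZ\ \big|\ \sqrt{j^2+|\bk'|^2}\in\sqrt q\,\ZZ\big\}.
\]
We first show that $E_q$ has density zero. The function $e(j)=\sqrt{j^2+|\bk'|^2}-j$ decreases strictly to zero. If $0<j<j'$ both lie in $E_q$, then
\[
0<e(j)-e(j')<e(j),
\qquad
e(j)-e(j')\in(j'-j)+\sqrt q\,\ZZ .
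\]
For each $H$, the positive elements of $\{1,\dots,H\}+\sqrt q\,\ZZ$ are bounded away from zero. So $j'-j>H$ once $j$ is large. The gaps of the symmetric set $E_q$ therefore tend to infinity, and its density is zero.

Since $K<\infty$, it follows that $\hat u_0(j,\bk')=\hat v_0(j,\bk')=0$ for all integers $j$ outside a set of density zero. Write $\bx=(x_1,\bx')$ and consider the entire function
\[
f(\zeta)=\int_\Omega u_0(\bx)\,e^{-2\pi i(\zeta(x_1-1/2)+\bk'\cdot\bx')}\,d\bx .
\]
It satisfies $f(j)=(-1)^j\hat u_0(j,\bk')$ for $j\in\ZZ$. By the support assumption, $|f(\zeta)|\le Ce^{2\pi a|\operatorname{Im}\zeta|}$ for some $a<1/2$.

Suppose $f\not\equiv0$, and let $Z(r)$ count its zeros in $0<|\zeta|\le r$. Then $Z(r)\ge(2-o(1))r$, and Jensen's formula gives, as $R\to\infty$,
\[
(2-o(1))R\le\int_0^R\frac{Z(r)}r\,dr\le\frac1{2\pi}\int_0^{2\pi}2\pi aR\,|\sin\theta|\,d\theta+O(1)=4aR+O(1).
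\]
This is impossible because $4a<2$. Hence $\hat u_0(j,\bk')=0$ for every $j$ and every $\bk'\ne0$, so $u_0$ depends only on $x_1$. As it vanishes near $x_2=0$, it vanishes everywhere. The same argument applies to $v_0$. Thus $u\equiv0$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT} B.~Bailey and M.~Telgarsky, \emph{Size-noise tradeoffs in generative networks}, Advances in Neural Information Processing Systems 31 (2018).

\bibitem{BMM} P.~L. Bartlett, V.~Maiorov and R.~Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput. 10 (1998), 2159--2173.

\bibitem{Bes} A.~S. Besicovitch, \emph{On the linear independence of fractional powers of integers}, J. London Math. Soc. 15 (1940), 3--6.

\bibitem{CLPRW} W.~Cho, K.~Lee, N.~Park, D.~Rim and G.~Welper, \emph{Learning low rank neural representations of hyperbolic wave dynamics from data}, arXiv:2510.25123 (2025).

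\bibitem{DRY} S.~Dhar, D.~Rim and X.~Yuan, \emph{Multi-layer displacement: interpolating moving fronts from few snapshots with low-rank neural representations}, arXiv:2611.38521 (2026).

\bibitem{EPGB} D.~Elbr\"achter, D.~Perekrestenko, P.~Grohs and H.~B\"olcskei, \emph{Deep neural network approximation theory}, IEEE Trans. Inform. Theory 67 (2021), 2581--2623.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning 18 (1995), 131--148.

\bibitem{RVBP} D.~Rim, L.~Venturi, J.~Bruna and B.~Peherstorfer, \emph{Depth separation for reduced deep networks in nonlinear model reduction: Distilling shock waves in nonlinear hyperbolic problems}, arXiv:2007.13977 (2020).

\bibitem{RW2} D.~Rim and G.~Welper, \emph{Performance bounds for reduced order models with application to parametric transport}, arXiv:2310.14391 (2023).

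\bibitem{RW} D.~Rim and G.~Welper, \emph{A low rank neural representation of entropy solutions}, arXiv:2406.05694 (2024).

\bibitem{Schmidt} W.~M. Schmidt, \emph{Simultaneous approximation to algebraic numbers by rationals}, Acta Math. 125 (1970), 189--201.

\bibitem{SYZ} Z.~Shen, H.~Yang and S.~Zhang, \emph{Deep network approximation in terms of intrinsic parameters}, International Conference on Machine Learning (2022).

\bibitem{Tel} M.~Telgarsky, \emph{Benefits of depth in neural networks}, Conference on Learning Theory (2016).

\bibitem{Warren} H.~E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. 133 (1968), 167--178.

\bibitem{Zhang} S.~Zhang, \emph{Sharp approximation rates for neural networks with affine latent parameterizations}, arXiv:2608.31157 (2026).

\end{thebibliography}

\end{document}
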